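\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Prb}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Social Learning with Coordination Motives:\\ A Short Proof for Complete Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song (2015) studies communities that move in sequence and whose members gain from acting alike. The main theorem of that paper asserts that if large communities occur with positive probability, and observations are expanding, infinite and complete, then in some equilibrium observation reveals the state and the limit probability of a correct action exceeds $1-\epsilon$. I give a short proof, based on one covariance calculation, for the periods in which completeness is assumed. Along those periods a single stationary equilibrium attains the limit $1$, with an explicit error bound and without expanding observations. The restriction to those periods is needed: if the limits are taken over all periods, the printed statement is false. I recover the conclusion for all periods when all neighborhoods grow without bound, and also when, in addition to Song's hypotheses, the other communities can trace their observations back to late complete observers.
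\end{abstract}

\section{Introduction}

Observational learning with bounded private beliefs tends to stop too early. Once the actions of her predecessors are persuasive enough, an agent disregards her signal, and her own action teaches her successors nothing. Song \cite{Song} pointed out that coordination motives can remove this obstacle. In a large community nobody wants to act alone, so the community can sustain a rule that keeps responding to its signal.

Theorem 1 of \cite{Song} makes this precise. It assumes expanding observations, and it assumes an infinite set $T$ of periods along which observations are infinite and complete. Roughly, a community in $T$ sees many predecessors, together with everything those predecessors might have seen. If large communities have positive probability, the theorem promises, for each $\epsilon>0$, an equilibrium with truth-telling observation and a limit learning probability above $1-\epsilon$.

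In this paper I give a shorter proof, which rests on two choices. The first is the equilibrium. A large community whose observation assigns probability $\pi$ to state $1$ tests the hypothesis of state $0$ at significance level $\pi$, and takes action $1$ if it rejects. The second is to measure knowledge by mean squared error. Under this rule, a \textit{single} observed action lowers the mean squared error $W$ of a complete observer by at least a constant times $W^4$. Since the error starts at $\frac14$, it is $O(k^{-1/4})$ after $k$ observations. The learning probability therefore tends to $1$ along $T$, and one equilibrium serves every $\epsilon$ and every admissible $T$.

One correction to the statement is unavoidable. The limits in \cite{Song} are written as $t\rightarrow\infty$, although the argument there analyzes only complete observers. When $T$ contains all periods, my result implies the printed statement exactly. For general $T$, I prove the limits along $T$, and I show by example that they can fail outside $T$ in every equilibrium. I then give two conditions under which all communities learn.

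Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 states the theorem, Section 5 treats the periods outside $T$, and Section 6 concludes. The Appendix contains the proofs, which use no result from the cited papers.

\section{Literature Review}

The theory of herding goes back to Banerjee \cite{Banerjee} and to Bikhchandani, Hirshleifer and Welch \cite{BHW}. Smith and S{\o}rensen \cite{SS} use the martingale of beliefs to separate bounded from unbounded signals. Acemoglu et al.\ \cite{ADLO} treat random neighborhoods and introduce expanding observations. The imitation argument in Proposition 2(b) below is theirs.

The closest work is Song \cite{Song}. From it I take the model, the fact that a large community can sustain any unanimous action, and the plan of showing that an observer's accuracy cannot keep improving by a fixed amount. The proof there constructs, for each $\epsilon$, a signal interval with the same probability in both states. It then shows that beliefs are rarely concentrated on the wrong state, that a long run of equal actions overturns any moderate belief, and that helpful runs outweigh harmful ones by enough to give a contradiction. None of these four steps is needed here. Song and Zhang \cite{SZ} later published an article with the same title, of which I have seen only the abstract. My comparisons and my counterexample concern \cite{Song}.

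Several papers obtain learning from bounded signals by departing from myopic Bayesian play. Cheng, Hann-Caruthers and Tamuz \cite{CHT} design a deterministic protocol. Peres et al.\ \cite{PRSS} let agents follow their signals with vanishing probability, and use fractional moments of the likelihood ratio to find the optimal error rate, of order $1/t$, for binary signals and a fully observed history. I make no claim that my rate is optimal. My rule is a relative of probability matching, which Arieli, Babichenko and Mueller-Frank \cite{ABM} show to produce learning among naive agents. Zhao \cite[Example 5]{Zhao} proves learning in a model with garbled records by averaging observations and comparing mean squared errors. Proposition 2(a) adapts that argument.

Finally, it is known that no decision rules achieve learning in a line of agents who pass on one bit and have bounded signals. The model is due to Cover \cite{Cover}, and a general proof is in Drakopoulos, Ozdaglar and Tsitsiklis \cite[Theorem 2]{DOT}. Song also remarks that the line network fails. My counterexample places such a line inside a network that satisfies Song's hypotheses.

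\section{Model}

The model is that of \cite{Song} with exogenous observation.

\subsection{Private Signal Structure}

The state $\theta\in\{0,1\}$ has a uniform prior. In period $t=1,2,\ldots$ a community of $Q^t$ agents moves. The sizes are independent of each other and of $\theta$, with a common distribution $G$ of finite support. Members of community $t$ share a signal $s^t\in(-1,1)$, which outsiders do not see. Given the state and the sizes, signals are independent, and $s^t$ has distribution function $F_\theta^{Q^t}$. For every $Q$, the densities $f_0^Q$ and $f_1^Q$ are positive and continuous on $(-1,1)$, and $f_1^Q/f_0^Q$ is strictly increasing. This ratio may be bounded or unbounded.

\subsection{The Sequential Decision Process}

Members of a community choose actions $a_n^t\in\{0,1\}$ simultaneously. Suppose that $m$ members, including agent $n$, choose $a_n^t$. Then she receives $u_+(m)$ if $a_n^t=\theta$ and $u_-(m)$ otherwise. Both functions are strictly increasing, $u_+>u_->0$, and there is a size $\hat Q$ with
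\begin{equation}\label{eq:large}
u_-(\hat Q)\geq u_+(1).
\end{equation}
Strict monotonicity, as opposed to weak, is used only in the counterexample.

Before acting, community $t$ sees the actions taken in a set of periods $B^t\subset\{1,\ldots,t-1\}$, its \textit{neighborhood}. The neighborhood has a commonly known distribution $O^t$, but only community $t$ sees its realization. Neighborhoods are independent of each other and of the state, sizes and signals. Let $\bar B^t$ be the union of the sets $B$ with $O^t(B)>0$.

Past sizes are public. The \textit{observation} $h^t$ consists of $Q^1,\ldots,Q^{t-1}$, the set $B^t$, and the actions taken in $B^t$. The community's information is $I^t=(h^t,Q^t,s^t)$.

\subsection{Perfect Bayesian Equilibrium}

As in \cite{Song}, an equilibrium is a perfect Bayesian equilibrium in pure strategies: each agent's action is a function of $I^t$ and maximizes her expected payoff, given the other strategies. When a community is unanimous, I write $a^t$ for its action. Its \textit{social belief} is
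\[
\pi^t=\Prb(\theta=1\mid h^t).
\]
In the equilibria constructed below, $\pi^t=\frac12$ after observations of probability zero. Let $\hat a^t$ be the more likely state given $I^t$, with ties resolved in favor of $1$. No function of $I^t$ is more likely than $\hat a^t$ to equal $\theta$.

\subsection{Learning}

\begin{defn}
Let $T$ be an infinite set of periods. An equilibrium has \textbf{truth-telling observation} along $T$ if $\Prb(\hat a^t=\theta\mid B^t\neq\varnothing)\rightarrow1$, and \textbf{asymptotic learning} along $T$ if $\Prb(a_n^t=\theta\text{ for all }n)\rightarrow1$, as $t\rightarrow\infty$ in $T$.
\end{defn}

\section{Results for Exogenous Observation}

\subsection{Two Conditions on Observation Structure}

Call a set $B$ of periods \textit{closed} if $\bar B^\tau\subset B$ for every $\tau\in B$. With $\max\varnothing=0$, Song's two conditions read as follows.

\begin{defn}
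Observations are \textbf{expanding} if $\max B^t\rightarrow\infty$ in probability.
\end{defn}

\begin{defn}
Observations are \textbf{infinite and complete} along an infinite set $T$ of periods if, as $t\rightarrow\infty$ in $T$, $|B^t|\rightarrow\infty$ in probability and $\Prb(B^t\text{ is closed})\rightarrow1$.
\end{defn}

Song's hypothesis is that some such $T$ exists. In \cite{Song}, $|B^t|$ counts agents and not periods, which gives the same condition because sizes are bounded.

\subsection{Main Result}

\begin{thm}
Let $\hat Q$ satisfy \eqref{eq:large}, and assume $G(Q\geq\hat Q)>0$. There is a constant $C$, depending only on $G$ and the signal structure, such that every observation structure admits an equilibrium $\phi^*$ with unanimous actions in which
\begin{equation}\label{eq:bound}
\Prb(\hat a^t\neq\theta\mid B^t=B)\;\leq\;\Prb(a^t\neq\theta\mid B^t=B)\;\leq\;C|B|^{-1/4}
\end{equation}
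for every $t$ and every non-empty closed $B$ with $O^t(B)>0$. Consequently, along every $T$ on which observations are infinite and complete, $\phi^*$ has (1) truth-telling observation and (2) asymptotic learning. In particular, the limit learning probability along $T$ exceeds $1-\epsilon$ for every $\epsilon>0$.
\end{thm}

To define $\phi^*$, fix a size $q\geq\hat Q$ with $\gamma=G(q)>0$, and write $F_\theta$ and $f_\theta$ for $F_\theta^q$ and $f_\theta^q$. A community of size $q$ uses the rule
\begin{equation}\label{eq:rule}
a^t=1\quad\text{if and only if}\quad F_0(s^t)>1-\pi^t .
\end{equation}
Every other community plays $\hat a^t$. Beliefs in period $t$ depend only on earlier strategies, so this defines the profile recursively.

Under \eqref{eq:rule}, action $1$ has probability exactly $\pi^t$ in state $0$, and a larger probability in state $1$ whenever $0<\pi^t<1$. The action is thus informative as long as the community is in doubt, and it is nearly always correct once the doubt is small. Completeness enters at one point. It ensures that a later observer's forecast error is uncorrelated with $\pi^t$, so that only the informative part of the action contributes to its covariance with that error.

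\section{Discussion}

\subsection{Periods without Complete Observations}

Expanding observations do not carry what is learned in $T$ to the other periods, because a community may observe recent predecessors who have no connection to $T$.

\begin{prop}
Let all communities have the same size, which may be arbitrarily large, and let the signal densities be $f_0(s)=(3-s)/6$ and $f_1(s)=(3+s)/6$. Let $B^t=\{1,\ldots,t-1\}$ for even $t$ and $B^t=\{t-2\}$ for odd $t\geq3$. Then observations are expanding, and they are infinite and complete along the even periods. Nevertheless, in every equilibrium and for every odd $t$,
\[
\Prb(a_n^t\neq\theta)\geq\Prb(\hat a^t\neq\theta)\geq\tfrac14 .
\]
\end{prop}

Hence both conclusions of \cite[Theorem 1]{Song} fail if their limits range over all periods, whatever threshold $\hat Q$ is chosen.

\subsection{Learning in All Periods}

The example suggests what is missing. Suppose that each community $t\notin T$ points to one observed period $j_t(B^t)\in B^t$, with $j_t(\varnothing)=0$. Start at $t$ and follow the pointers until they reach $T\cup\{0\}$. Call the endpoint $r(t)$, so that $r(t)=t$ on $T\cup\{0\}$. I say that observations \textit{lead back to} $T$ if the functions $j_t$ can be chosen so that $r(t)\rightarrow\infty$ in probability. This holds, for instance, if $\max(B^t\cap T)\rightarrow\infty$ in probability, or if every community outside $T$ observes its immediate predecessor.

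\begin{prop}
Let $\hat Q$ satisfy \eqref{eq:large}, and assume $G(Q\geq\hat Q)>0$. Some equilibrium has truth-telling observation and asymptotic learning along the set of all periods if either
\begin{itemize}
\item[(a)] $|B^t|\rightarrow\infty$ in probability along all periods; or
\item[(b)] observations are expanding, are infinite and complete along some $T$, and lead back to $T$.
\end{itemize}
\end{prop}

Part (a) requires no completeness. Part (b) keeps both of Song's hypotheses and adds the link that Proposition 1 lacks. Neither proposition is used in the proof of Theorem 1.

\section{Conclusion}

If communities large enough to sustain any unanimous action occur with positive probability, one stationary rule yields asymptotic learning along any set of periods with infinite complete observations. The proof adds up the reductions in mean squared error produced by single actions. Other communities need not learn. Proposition 2 gives two sufficient conditions for them to do so, but it does not characterize the observation structures in which they can.

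\appendix
\section*{APPENDIX}

Throughout, $v(x)=x(1-x)$. If $p$ is a conditional expectation of $\theta$, then $\E(\theta-p)^2=\E\,v(p)$.

\begin{proof}[Proof of Theorem 1]
\textit{Step 1: $\phi^*$ is an equilibrium.} In a community of size $q$, conforming pays at least $u_-(q)$ and deviating pays at most $u_+(1)\leq u_-(q)$. In any other community, a deviator acts alone and is no more likely to be correct, so she does not gain.

\medskip
\textit{Step 2: the law of an action.} Let $\mathcal F_t$ be generated by $\theta$, $B^t$, and all sizes, signals and neighborhoods before period $t$. Since $F_0(s^t)$ is uniform in state $0$ when $Q^t=q$, rule \eqref{eq:rule} gives
\begin{equation}\label{eq:law}
\Prb(a^t=1\mid\mathcal F_t,\,Q^t=q)=\pi^t+\theta D(\pi^t),\qquad D(x)=1-F_1\big(F_0^{-1}(1-x)\big)-x .
\end{equation}
The function $D$ is continuous on $[0,1]$ and vanishes at both ends. Its derivative $(f_1/f_0)(F_0^{-1}(1-x))-1$ is strictly decreasing, so $D$ is strictly concave. With $\kappa=2D(\frac12)\in(0,1]$, it follows that
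\begin{equation}\label{eq:gap}
D(x)\geq\kappa\min\{x,1-x\}\geq\kappa v(x).
\end{equation}
Given $h^t$, a community of size $q$ errs with probability $\pi^t$ in state $0$ and at most $1-\pi^t$ in state $1$. Any other community errs with probability at most $\min\{\pi^t,1-\pi^t\}$. In both cases,
\begin{equation}\label{eq:error}
\Prb(a^t\neq\theta\mid h^t)\leq2v(\pi^t).
\end{equation}

\medskip
\textit{Step 3: the gain from one observation.} Fix $t$ and $B$ as in the theorem. For $\tau\leq t$, let $\mathcal G_\tau$ be generated by the sizes before $\tau$ and the actions in $B$ before $\tau$. Put $p_\tau=\E[\theta\mid\mathcal G_\tau]$ and $W_\tau=\E(\theta-p_\tau)^2$. Then $W_1=\frac14$ and $W_\tau-W_{\tau+1}=\E(p_{\tau+1}-p_\tau)^2$.

Take $\tau\in B$, and abbreviate $p=p_\tau$ and $\pi=\pi^\tau$. Because $B$ is closed, $\mathcal G_\tau$ and $B^\tau$ determine $h^\tau$. Because $B^\tau$ is independent of the state and the past, $p=\E[\theta\mid\mathcal G_\tau,B^\tau]$. Thus $\pi=\E[p\mid h^\tau]$, and two uses of Jensen's inequality give
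\[
\E[v(p)v(\pi)]=\E\big[\E[v(p)\mid h^\tau]\,v(\pi)\big]\geq\E\big[\E[v(p)\mid h^\tau]^2\big]\geq W_\tau^2\geq W_t^2 .
\]
Let $X^\tau$ be the indicator of $\{Q^\tau=q,\ a^\tau=1\}$, which is $\mathcal G_{\tau+1}$-measurable. Conditioning in turn on $\mathcal G_{\tau+1}$, on $\mathcal F_\tau$ and on $(\mathcal G_\tau,B^\tau)$, and using \eqref{eq:law} and \eqref{eq:gap}, we obtain
\begin{align*}
\E[(p_{\tau+1}-p)X^\tau]&=\E[(\theta-p)X^\tau]=\gamma\,\E\big[(\theta-p)(\pi+\theta D(\pi))\big]\\
&=\gamma\,\E[v(p)D(\pi)]\geq\gamma\kappa W_t^2 .
\end{align*}
Since $\E[(X^\tau)^2]\leq\gamma$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:gain}
W_\tau-W_{\tau+1}\geq\gamma\kappa^2W_t^4 .
\end{equation}

Summing over $\tau\in B$ gives $|B|\gamma\kappa^2W_t^4\leq\frac14$. The event $\{B^t=B\}$ is independent of the state and the past, and on it $\pi^t=p_t$. By \eqref{eq:error}, $\Prb(a^t\neq\theta\mid B^t=B)\leq2W_t$. This proves \eqref{eq:bound} with $C=(4/(\gamma\kappa^2))^{1/4}$; its first inequality is the optimality of $\hat a^t$. Finally, for each $k$, the probability that $B^t$ is closed and has at least $k$ elements tends to $1$ along $T$. Statements (1) and (2) follow.
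\end{proof}

\begin{proof}[Proof of Proposition 1]
The claims about the observation structure are immediate.

Every equilibrium is unanimous, as noted in \cite{Song}. Indeed, let $Q$ be the size, and let $U_a(m)$ be the expected payoff, given $I^t$, from action $a$ when $m$ agents take it. If exactly $m$ agents took action $1$, with $0<m<Q$, we would have the contradiction
\[
U_1(m)\geq U_0(Q-m+1)>U_0(Q-m)\geq U_1(m+1)>U_1(m).
\]

For a binary random variable $g$, put $R(g)=\Prb(g=1\mid\theta=0)+\Prb(g=0\mid\theta=1)$, which equals $2\Prb(g\neq\theta)$. It suffices to show, by induction on odd $t$, that $R(g)\geq\frac12$ for every binary function $g$ of $I^t$.

Let $b$ be whichever of $a^{t-2}$ and $1-a^{t-2}$ has $R(b)\leq1$; for $t=1$, let $b=0$. Write $x=\Prb(b=1\mid\theta=0)$ and $y=\Prb(b=0\mid\theta=1)$. Then $\frac12\leq x+y\leq1$, trivially for $t=1$ and by the inductive hypothesis otherwise. Now $g$ is a function of $b$ and $s^t$, which are independent given $\theta$, and $\frac12\leq f_1/f_0\leq2$. Hence
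\begin{align*}
R(g)&\geq\int\min\{xf_0,(1-y)f_1\}\,ds+\int\min\{(1-x)f_0,yf_1\}\,ds\\
&\geq\min\Big\{x,\frac{1-y}2\Big\}+\min\Big\{y,\frac{1-x}2\Big\}.
\end{align*}
The last expression is one of $x+y$, $\frac{1+x}2$, $\frac{1+y}2$ and $1-\frac{x+y}2$, each of which is at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition 2]
In both cases $\Prb(B^t\neq\varnothing)\rightarrow1$, so asymptotic learning implies truth-telling observation.

\medskip
(a) Use $\phi^*$. Put $V_t=\E(\theta-\pi^t)^2$, $L=\limsup_tV_t$ and $M^\tau=\pi^\tau+\theta D(\pi^\tau)$. Since $0\leq D(x)\leq1-x$,
\[
\E(\theta-M^\tau)^2\leq V_\tau-\E[\theta(1-\pi^\tau)D(\pi^\tau)]=V_\tau-\E[v(\pi^\tau)D(\pi^\tau)]\leq V_\tau-\kappa V_\tau^2 .
\]
By \eqref{eq:law}, the variables $X^\tau/\gamma-M^\tau$ are martingale differences with variance at most $1/\gamma$. A community with $B^t=B$ and $|B|\geq2k$ can estimate $\theta$ by averaging $X^\tau/\gamma$ over the last $k$ periods of $B$, all of which exceed $k$. Its social belief does at least as well in mean square. By the independence of $B^t$ and the triangle inequality in $L^2$,
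\[
\E[(\theta-\pi^t)^2\mid B^t=B]^{1/2}\leq\sup_{\tau>k}\,(V_\tau-\kappa V_\tau^2)^{1/2}+(\gamma k)^{-1/2}.
\]
Since $\Prb(|B^t|<2k)\rightarrow0$, the right side is an upper bound for $L^{1/2}$. Let $k\rightarrow\infty$. As $x-\kappa x^2$ is increasing on $[0,\frac14]$, we get $L\leq L-\kappa L^2$. So $L=0$, and \eqref{eq:error} gives asymptotic learning.

\medskip
(b) Let communities of size $q$ use \eqref{eq:rule} only in the periods of $T$, and let all other communities play $\hat a^t$. Step 1 and \eqref{eq:error} are unaffected, and \eqref{eq:gain} holds for every $\tau\in B\cap T$. Hence this profile is an equilibrium, and \eqref{eq:bound} holds with $|B\cap T|$ in place of $|B|$ whenever $B\cap T\neq\varnothing$.

I claim that for every $k$ there is $K_k$ such that each finite closed $B$ with $\max B\geq K_k$ contains at least $k$ periods of $T$. Take $K_0=1$. Given $K_k$, expanding observations provide $K'\geq1$ with $\max\bar B^\sigma\geq K_k$ for all $\sigma\geq K'$. Choose $K_{k+1}$ so that $\Prb(r(\tau)\geq K')>0$ for all $\tau\geq K_{k+1}$. Pointers almost surely do not leave a closed set, so a closed $B$ with $\max B\geq K_{k+1}$ contains some $\sigma\in T$ with $\sigma\geq K'$. The part of $B$ before $\sigma$ is closed and contains $\bar B^\sigma$, so it contains $k$ further periods of $T$. This proves the claim.

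Put $e_t=\Prb(a^t\neq\theta)$ and $e_0=1$. Since $\max B\geq|B|$, the claim shows that $|B^t\cap T|\rightarrow\infty$ in probability along $T$, and therefore $e_t\rightarrow0$ along $T$. A community $t\notin T$ plays $\hat a^t$, which is at least as accurate as copying the action of period $j_t(B^t)$. Thus $e_t\leq\E[e_{j_t(B^t)}]$. By induction on $t$ and the independence of neighborhoods, $e_t\leq\E[e_{r(t)}]$ for all $t$. The right side tends to $0$, because $r(t)\in T\cup\{0\}$ and $r(t)\rightarrow\infty$ in probability.
\end{proof}

\end{document}
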